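\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\title{Approximate Thompson Sampling for Linear Quadratic Regulators\\
with Zero, One, or $\sqrt{t}$ Langevin Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Kim, Park and Yang learn linear quadratic regulators (LQR) by Langevin Thompson sampling started at the posterior mode, aided by a preconditioner and an excitation signal. We remove both aids and determine how many Langevin steps are then needed under Gaussian noise.
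For systems with at least two states and no more inputs than states, the answer is zero. The greedy least-squares controller, with a safeguard that acts finitely often, identifies almost every such system and has regret at most $T^{1/2+o(1)}$ almost surely. From three states on, the bound is $\tilde O(\sqrt T)$.
With at least two states and more inputs than states, zero steps can give linear regret, and one step suffices.
For scalar systems we prove a sharp lower bound: with $t^\alpha$ steps at time $t$, where $0\le\alpha<1/2$, the regret exponent is exactly $(2-\alpha)/3$, and with no steps it is $1$.
The dichotomy arises because Brownian motion hits points only in dimension one.
\end{abstract}

\section{Introduction}

A reinforcement learning agent must use the same actions to reduce its cost and to gather information. In LQR this conflict has an algebraic form. A fixed feedback gain $K$ reveals the closed-loop matrix $A+BK$ but not the pair $(A,B)$, so a wrong model can agree with all the data generated by its own optimal controller. Learning algorithms therefore explore on purpose, through injected noise, \emph{optimism in the face of uncertainty} (OFU), or \emph{Thompson sampling} (TS).

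When posterior samples are expensive, TS is implemented with the unadjusted Langevin algorithm (ULA)~\cite{mazumdar}. The LQR posterior is badly conditioned, and ULA is slowest in the very directions that need exploring. Kim et al.~\cite{kim} address this with a preconditioner and an excitation signal, and run about $\sqrt t\log t$ steps from the posterior mode for a sample at time $t$. We ask how far this scheme can be reduced. At first sight, not far: one plain Langevin step perturbs the gain by $t^{-1/2}$, which supplies only $O(\log T)$ units of excitation in total, whereas $\sqrt T$ are needed. We show that the posterior mode itself supplies the rest, provided that the state has dimension at least two.

\subsection{Related work}

\textbf{Certainty equivalence (CE)}: The obstruction from closed-loop identification was studied in~\cite{lin,polderman}. Greedy least squares is known to learn incompletely in static control problems~\cite{lairobbins,keskin}. Kumar~\cite{kumar}, building on Sternby~\cite{sternby}, used a Bayesian embedding to show that least-squares estimates converge for almost every system, though possibly to a wrong limit. We use the same embedding. Rate-optimal versions of CE add perturbations of size about $t^{-1/4}$ to the input~\cite{simchowitz,wang,lu} or to the estimate~\cite{faradonbeh}. The bounds in~\cite{lu,faradonbeh} hold almost surely and have order $\tilde O(\sqrt T)$. The rate $\sqrt T$ is optimal in the local minimax sense~\cite{simchowitz,ziemann}, although degenerate and structured problems admit faster rates~\cite{vignola,liu}. Greedy methods also succeed in contextual bandits with diverse covariates~\cite{bastani}. That mechanism is absent here, because under a fixed gain the regressors lie in a proper subspace.

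\textbf{Optimism in the face of uncertainty (OFU)}: Optimistic algorithms, from~\cite{abbasi} to the recent work~\cite{bartos}, attain $\tilde O(\sqrt T)$ regret by biasing the model or the cost toward uncertain directions.

\textbf{Thompson sampling (TS)}: Regret $\tilde O(\sqrt T)$ was proved for scalar systems in~\cite{abeille} and in general dimension in~\cite{kargin}. These samplers are at least as dispersed as the posterior. For bandits, \cite{mazumdar} gives Langevin budgets that preserve the regret of TS, and \cite{phan} shows that small inference errors can cause linear regret.

\textbf{Comparison with~\cite{kim}}: We keep their Gaussian prior and their initialization at the mode, and we delete the preconditioner and the recurring excitation. Our setting differs in other ways too. The noise is Gaussian, the gain is refreshed at every step, and a rejected sample triggers a short reset instead of a new draw. Our bounds hold almost surely and contain subpolynomial factors, while~\cite{kim} states an $O(\sqrt T)$ bound in expectation. We use none of the results of~\cite{kim}.

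\subsection{Contributions}

Let $n$ and $n_u$ be the numbers of states and inputs. Our results are as follows.

\begin{center}
\begin{tabular}{llll}
\toprule
System & Steps at time $t$ & Regret & \\
\midrule
$n\ge2$, $n_u\le n$ & $0$ & at most $T^{1/2+o(1)}$ & Theorem~\ref{thm:upper}\\
$n\ge2$, any $n_u$ & $1$ & at most $T^{1/2+o(1)}$ & Theorem~\ref{thm:upper}\\
$n_u>n$ & $0$ & can be linear & Proposition~\ref{prop:wide}\\
$n=n_u=1$ & $\lceil t^\alpha\rceil$, $0\le\alpha<\frac12$ & exponent exactly $(2-\alpha)/3$ & Theorem~\ref{thm:lower}\\
$n=n_u=1$ & $0$ & exponent exactly $1$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}

For $n\ge3$ the factor $T^{o(1)}$ is a power of $\log T$. With zero steps the algorithm is the classical least-squares self-tuning controller. To our knowledge, even its consistency was not known for fully unknown $(A,B)$. The wrong models that confirm themselves do exist, but we show that the estimate cannot settle on them. The last two rows show that, for scalar systems, a sampler without the two components of~\cite{kim} needs $t^{1/2-o(1)}$ steps to reach the optimal rate.

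\section{Preliminaries}

\subsection{Linear-Quadratic Regulators}

We study the system
\[
x_{t+1}=\theta_*z_t+w_t,\qquad \theta_*=[A_*\;\;B_*],\qquad z_t=(x_t,u_t)\in\R^d,\qquad x_1=0,
\]
where $d=n+n_u$, with stage cost $c(x,u)=x^\top Qx+u^\top Ru$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|v|_P^2=v^\top Pv$.

\begin{assumption}\label{ass:model}
The matrices $Q$ and $R$ are positive definite, and the $w_t$ are independent $\mathcal N(0,I_n)$ vectors. The parameter $\theta_*$ is independent of the noise and has independent Gaussian entries of variance $1/\lambda$, with arbitrary mean $\theta_0=[A_0\;\;B_0]$.
\end{assumption}

For a stabilizable $\theta=[A\;\;B]$, let $P$ be the Riccati solution and $K$ the optimal gain. Put $L=A+BK$ and $\Psi=R+B^\top PB$. Then $L$ is stable, the optimal average cost is $J(\theta)=\tr P$, and
\begin{equation}\label{eq:ric}
P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.
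\end{equation}
These matrices are smooth in $\theta$ by the implicit function theorem. We call $\theta$ \emph{regular} if it is stabilizable, $A$ is invertible, and $B$ has full rank. The set $\G$ of regular systems is open and has full measure. On $\G$, the matrix $L=(I+BR^{-1}B^\top P)^{-1}A$ is invertible.

Write $K'(\theta)[\Delta]$ for the derivative of the gain in the direction $\Delta=[\Delta_A\;\;\Delta_B]$. The case $D=0$ of part (i) below appears in~\cite{simchowitz}.

\begin{lem}\label{lem:der}
Let $\theta\in\G$.
\begin{enumerate}
\item[(i)] Put $D=\Delta_A+\Delta_BK$ and let $\dot P$ solve $\dot P=L^\top\dot PL+L^\top PD+D^\top PL$. Then
\[
K'(\theta)[\Delta]^\top\Psi=-L^\top P\Delta_B-(L^\top\dot P+D^\top P)B.
\]
In particular, $K'(\theta)$ is surjective.
\item[(ii)] Let $n\ge2$ and $n_u\le n$. For $V\succ0$ and $f\in\R^{n_u}$, the bilinear map
\[
(\xi,x)\mapsto K'(\theta)\big[\xi x^\top[I_n\;\;K^\top]V^{-1}\big]^\top f
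\]
has norm at least $c|f|/\lambda_{\max}(V)$, with $c>0$ uniform on compact subsets of $\G$.
\end{enumerate}
\end{lem}
Appendix~\ref{app:der} contains the proof.

\subsection{Online learning of LQR}

Let $K_*,P_*,\Psi_*$ be the matrices associated with $\theta_*$. The regret and the cumulative control error are
\[
\Reg_T=\sum_{t=1}^T\big(c(x_t,u_t)-J(\theta_*)\big),\qquad \D_T=\sum_{t=1}^T|u_t-K_*x_t|_{\Psi_*}^2.
\]
Probabilities include the prior. By Fubini's theorem, an almost sure statement also holds almost surely for Lebesgue-almost every fixed $\theta_*$.

\subsection{Thompson sampling}

After $x_t$ is observed, the posterior has potential $U_t(\theta)=\frac12|(\theta-\hat\theta_t)V_t^{1/2}|^2$. Here $V_t=\lambda I_d+\sum_{s<t}z_sz_s^\top$, and the mode $\hat\theta_t=[\hat A_t\;\;\hat B_t]$ is the regularized least-squares estimate. Set
\[
p_t=z_t^\top V_t^{-1}z_t,\qquad a_t=\frac{V_t^{-1}z_t}{\sqrt{1+p_t}},\qquad \xi_t=\frac{x_{t+1}-\hat\theta_tz_t}{\sqrt{1+p_t}}.
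\]
Bayes' rule gives
\begin{equation}\label{eq:rls}
\hat\theta_{t+1}=\hat\theta_t+\xi_ta_t^\top,\qquad V_{t+1}^{-1}=V_t^{-1}-a_ta_t^\top.
\end{equation}
Let $\F_t$ be generated by $z_1,\dots,z_t$ and the samples drawn up to time $t$. The innovation $\xi_t$ is $\mathcal N(0,I_n)$ and independent of $\F_t$.

Let $X_t$ be the upper left $n\times n$ block of $V_t$, and let $S_t$ be its Schur complement. The \emph{average past gain} is $\bar K_t=(\sum_{s<t}u_sx_s^\top)X_t^{-1}$. Then
\begin{equation}\label{eq:block}
V_t^{-1}=\begin{bmatrix}X_t^{-1}&0\\0&0\end{bmatrix}
+\begin{bmatrix}-\bar K_t^\top\\ I\end{bmatrix}S_t^{-1}\begin{bmatrix}-\bar K_t& I\end{bmatrix}.
\end{equation}
Thus $S_t\succeq\lambda I$ is the posterior precision of each row of $B_*$. It is nondecreasing in $t$.

\subsection{The unadjusted Langevin algorithm (ULA)}

A plain ULA step replaces $\theta$ by $\theta-\gamma_t\nabla U_t(\theta)+\sqrt{2\gamma_t}\,\Xi$, where $\Xi$ is a fresh standard Gaussian matrix. We take $\gamma_t=1/\lambda_{\max}(V_t)$, which is half the stability limit. After $N_t$ steps from the mode, the output is $\tilde\theta_t=\hat\theta_t+E_t$. Given the data, the rows of $E_t$ are independent centered Gaussian vectors with covariance $C_t=2\gamma_t\sum_{j<N_t}(I-\gamma_tV_t)^{2j}$. For $N_t\ge1$,
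\begin{equation}\label{eq:cov}
2\gamma_tI\preceq C_t\preceq2N_t\gamma_tI,\qquad C_t^{-1}\preceq V_t+(2N_t\gamma_t)^{-1}I.
\end{equation}
The last bound follows by summing the geometric series and using $1-e^{-y}\ge y/(1+y)$.

\section{Online Learning Algorithm}

Fix compact sets $\mathcal C_1\subset\mathcal C_2\subset\cdots\subset\G$ whose interiors cover $\G$. They play the role of the admissible set in~\cite{kim}. We enlarge the set after each rejection, as in the method of expanding truncations~\cite{chen}, so no stabilizing gain or bound on $\theta_*$ has to be known. As in~\cite{wang,lu}, each gain is computed one step before it is used.

\begin{algorithm}[h]
\caption{Langevin TS without a preconditioner or recurring excitation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $j\leftarrow1$, $u_1\leftarrow0$;
\For{$t=1,2,\dots$}
\State Run $N_t$ plain ULA steps from $\hat\theta_t$ to obtain $\tilde\theta_t$;
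\If{$u_{t+1}$ has not been assigned by a reset}
\If{$\tilde\theta_t\in\mathcal C_j$}
\State Use $u_{t+1}=K_{t+1}x_{t+1}$, where $K_{t+1}=K(\tilde\theta_t)$;
\Else
\State Reset: $j\leftarrow j+1$, and let $u_{t+1},\dots,u_{t+d+1}$ be fresh $\mathcal N(0,I)$ vectors;
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:steps}
Either $N_t\equiv0$, or $N_t=\lceil t^\alpha\rceil$ for some $\alpha\in[0,\frac12)$.
\end{assumption}

Assumptions~\ref{ass:model} and~\ref{ass:steps} are in force from now on. The first result shows that the resets stop and the loop is stable. It does not yet say that the limiting estimate is correct.

\begin{prop}\label{prop:stable}
The following hold almost surely.
\begin{enumerate}
\item[(i)] There are finitely many resets. Both $\hat\theta_t$ and $\tilde\theta_t$ converge to some $\theta_\infty\in\G$, and $\bar K_t\to K(\theta_\infty)$.
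\item[(ii)] We have $|z_t|^2=O(\log t)$, $|E_t|^2=O(N_tt^{-1}\log t)$, $\lambda_{\max}(V_t)=O(t)$, and $X_t\succeq\frac t2I$ for large $t$.
\item[(iii)] We have $|(\hat\theta_t-\theta_*)V_t^{1/2}|^2=O(\log t)$, $\Reg_T=\D_T+O(\sqrt T\log^2T)$, and
\begin{equation}\label{eq:D}
\D_T=O\Big(\log^2T\sum_{t\le T}\Big(\frac1{\lambda_{\min}(V_t)}+\frac{N_t}t\Big)\Big).
\end{equation}
\end{enumerate}
\end{prop}
Appendix~\ref{app:stable} contains the proof.

\begin{rem}\label{rem:noreset}
Let $N_t\equiv0$, and suppose that $\mathcal C_1$ contains the ball of radius $\epsilon$ about $\theta_0$. By Doob's inequality for the martingale $\hat\theta_t$, the probability that a reset ever occurs is at most $nd/(\lambda\epsilon^2)$. On all other paths the controller uses no randomness at all.
\end{rem}

\section{Concentration Properties}

\subsection{The posterior mode as a source of excitation}

We begin with a heuristic, which the proofs do not use. Take one input and let $\delta_t=K(\hat\theta_t)-\bar K_t$. Information about $B_*$ accrues at the rate $(\delta_tx_t)^2$. By~\eqref{eq:rls}, \eqref{eq:block} and Lemma~\ref{lem:der},
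\[
\delta_{t+1}^\top\approx\delta_t^\top-\frac{\delta_tx_t}{\Psi S_t}\,L^\top P\xi_t.
\]
So $\delta_t$ follows an $n$-dimensional Brownian path, with a clock that runs at speed about $|\delta_t|^2/S_t^2$. Learning stalls when the path reaches the origin. If the path avoids the origin, then $|\delta_t|^2$ is comparable to the clock, and both grow exponentially on the time scale $S_t^2$. This rules out $S_t^2\ll t$.

The next statement is the form of avoidance that we need. It is a variant of the classical rate of escape of Brownian motion~\cite{dvoretzky}. Define
\[
\ell_T=\exp\big(\sqrt{\log T}\big)\ \text{ if }n=2,\qquad \ell_T=\log^2T\ \text{ otherwise.}
\]

\begin{prop}\label{prop:escape}
Let $n\ge2$. Let $M_r$ be an $\F_r$-measurable $n\times k$ matrix, and let $b_t\in\R^k$ be $\F_t$-measurable. Put
\[
M_t=M_r+\sum_{r\le s<t}\xi_sb_s^\top,\qquad q_t=\sum_{r\le s<t}|b_s|^2.
\]
For $T\ge T_0(n)$ and any $\tau$, the following event has conditional probability at least $\ell_T^{-4}$ given $\F_r$:
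\begin{equation}\label{eq:escape}
|M_t|\ge\ell_T^{-3}\sqrt{q_t}\quad\text{for all }t\in[r,r+\tau]\text{ with }T^{-2}\le q_t\le1.
\end{equation}
\end{prop}
Appendix~\ref{app:escape} contains the proof.

\subsection{Concentration with two or more states}

Three difficulties separate the heuristic from a proof. The gain is nonlinear in $\theta$, different input directions evolve on different time scales, and the exponential growth must be started. We handle the first two by working in a window whose length falls in a gap of the spectrum of $S_t^2$. The growth is started by one Langevin step or, through Lemma~\ref{lem:der}(ii), by the fluctuations of the estimated closed-loop matrix.

\begin{thm}\label{thm:growth}
Let $n\ge2$. If $N_t\equiv0$, assume also that $n_u\le n$. There is a constant $C=C(n,n_u)$ such that, almost surely, for all large $t$,
\[
\lambda_{\min}(V_t)\ge\sqrt t\,\ell_t^{-C},\qquad |\hat\theta_t-\theta_*|\le t^{-1/4}\ell_t^{C}.
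\]
\end{thm}
Appendix~\ref{app:growth} contains the proof. Up to the powers of $\ell_t$, these are the rates that the excitation signal of~\cite{kim} is designed to produce.

\subsection{Concentration for scalar systems}

In one dimension the path returns to the origin. The time it loses there is governed by its local time and by the size of the Langevin perturbation.

\begin{thm}\label{thm:scalar}
Let $n=n_u=1$ and $\mu=\liminf_{t\to\infty}\log S_t/\log t$. Almost surely, $\mu=0$ if $N_t\equiv0$, and $\mu=(1+\alpha)/3$ if $N_t=\lceil t^\alpha\rceil$.
\end{thm}
Appendix~\ref{app:scalar} contains the proof. The perturbations alone have total energy $t^{\alpha+o(1)}$. Thus the mode amplifies them in this case too, but not enough.

\section{Regret Bounds}

\begin{thm}\label{thm:upper}
Let $n\ge2$. If $N_t\equiv0$, assume also that $n_u\le n$. There is a constant $C=C(n,n_u)$ such that Algorithm~\ref{alg} satisfies, almost surely,
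\[
\Reg_T=O\big(\sqrt T\log^CT\big)\ \text{ if }n\ge3,\qquad
\Reg_T=O\big(\sqrt T\,e^{C\sqrt{\log T}}\big)\ \text{ if }n=2.
\]
\end{thm}
This follows by inserting Theorem~\ref{thm:growth} into Proposition~\ref{prop:stable}(iii). The next two results show that neither condition on the dimensions can be dropped.

\begin{prop}\label{prop:wide}
Let $n_u>n$, $R=I$ and $N_t\equiv0$. In the situation of Remark~\ref{rem:noreset}, $\liminf_T\Reg_T/T>0$ with probability at least $1-nd/(\lambda\epsilon^2)$.
\end{prop}

\begin{thm}\label{thm:lower}
Let $n=n_u=1$. Almost surely,
\[
\limsup_{T\to\infty}\frac{\log\max\{\Reg_T,1\}}{\log T}=
\begin{cases}1&\text{if }N_t\equiv0,\\ (2-\alpha)/3&\text{if }N_t=\lceil t^\alpha\rceil.\end{cases}
\]
\end{thm}
Appendices~\ref{app:wide} and~\ref{app:lower} contain the proofs. The lower bound holds for almost every scalar system, and its exponent exceeds $1/2$ for every $\alpha<1/2$.

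\section{Concluding Remarks}

Without a preconditioner or recurring excitation, the number of Langevin steps needed for the optimal regret exponent is zero, one, or about $\sqrt t$, depending on the dimensions. The scalar system, which is the usual illustration of the need to explore in LQR, turns out to be an exceptional case.

Our proofs rely on the Gaussian recursion~\eqref{eq:rls}, and we have not extended them to the log-concave noise or the growing episodes of~\cite{kim}. We also leave open bounds in expectation, the case $n=1<n_u$, and the removal of the resets.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

We write $\hat K_t=K(\hat\theta_t)$ and $K_{t+1}=K(\tilde\theta_t)$. Outside $\G$ we set $K$ and $K'$ to zero, so that all processes are defined on every path. By adding independent Brownian bridges, we may assume that $\xi_t=W(t+1)-W(t)$, where $W$ is a Brownian motion in the enlarged filtration.

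From Appendix~\ref{app:growth} on, we argue on a fixed path outside a null set, with $T$ large and $\ell=\ell_T$. The notation $a\lesssim b$ means that $a\le\ell^Cb$ for all large $T$, with an exponent $C$ that depends only on the dimensions. Path-dependent constants are absorbed because $\ell\to\infty$. For a statement about a single time $t$, take $T=t$. By Proposition~\ref{prop:stable}, the estimates and samples eventually lie in a compact ball in $\G$, so Taylor expansions of $K$ have uniform remainders. Moreover, $|z_t|,|\xi_t|,p_t\lesssim1$. A property holds for \emph{most} times in an interval if it fails for a fraction $o(1)$ of them as $T\to\infty$.

\subsection{Proof of Lemma~\ref{lem:der}}\label{app:der}

\begin{proof}
Differentiate~\eqref{eq:ric}, using $\dot L=D+B\dot K$. In the first equation the terms containing $\dot K$ cancel by the second, which leaves the stated equation for $\dot P$. The second equation gives
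$\Psi\dot K+\Delta_B^\top PL+B^\top\dot PL+B^\top PD=0$.
This is (i). Surjectivity follows by taking $D=0$, since $L$ is invertible.

For (ii), put $g=\Psi^{-1}f$ and $H=[I\;\;K^\top]V^{-1}[I\;\;K^\top]^\top\succeq I/\lambda_{\max}(V)$. The direction in the statement has $D=\xi x^\top H$ and $\Delta_Bg=Dy$, for a vector $y$ that does not depend on $(\xi,x)$. Let $y'=L^{-1}Bg$ and $\Omega=L^\top PD$. By (i), the bilinear map equals $-\Phi_{y,y'}(D)$, where
\[
\Phi_{y,y'}(D)=\Omega y+L^\top\dot PLy'+\Omega^\top y'=\Omega(y-y')+\dot Py'.
\]
Suppose that $\Phi_{y,y'}$ vanishes on all $n\times n$ matrices $D$. Then $\Omega$ is arbitrary. Antisymmetric $\Omega$ gives $\dot P=0$, and hence $y=y'$ because $n\ge2$. Since $\dot P$ ranges over all symmetric matrices, $y'=0$ follows.

The linear map $(y,y')\mapsto\Phi_{y,y'}$ is therefore injective, and it depends continuously on $\theta$. As $B$ is injective, $\Phi_{y,y'}$ has norm at least $c|y'|\ge c'|f|$. To conclude, take $\xi$ and $Hx$ to be suitable coordinate vectors.
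\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

\begin{proof}
The martingale $\hat\theta_t=\E[\theta_*\mid\F_t]$ converges to some $\theta_\infty$, and
\[
\E\big[|\theta_*-\theta_\infty|^2\mid\F_\infty\big]=n\lim_t\tr V_t^{-1}.
\]
Since $|w_s|\le|z_{s+1}|+|\theta_*||z_s|$, the law of large numbers gives $\gamma_t=O(1/t)$. The bound on $E_t$ now follows from~\eqref{eq:cov}, Gaussian tails and the Borel--Cantelli lemma. In particular, $\tilde\theta_t\to\theta_\infty$.

Next we count resets, using a Cayley--Hamilton argument in the style of~\cite{laiwei}. During a reset, $z_{s+1}=\mathcal Az_s+(w_s,u_{s+1})$, where $\mathcal A$ is $\theta_*$ padded with zero rows. Let $\sum_{i\le d}c_i\zeta^i$ be the characteristic polynomial of $\mathcal A$. For a reset called at time $t$, the vector $y=\sum_{i=0}^dc_iz_{t+1+i}$ is a fixed linear function of fresh noise, and the last noise vector has coefficient $I$. Given $\theta_*$, these vectors are i.i.d.\ over resets, with covariance at least $I$. Also,
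\[
yy^\top\preceq\Big(\sum_ic_i^2\Big)\sum_iz_{t+1+i}z_{t+1+i}^\top.
\]
Infinitely many resets would therefore force $V_t^{-1}\to0$, and so $\tilde\theta_t\to\theta_*$. But $\theta_*$ is interior to some $\mathcal C_j$, so the resets would stop. Hence there are finitely many, and $\theta_\infty$ lies in the final set $\mathcal C_j\subset\G$.

After the last reset, \eqref{eq:rls} gives
\[
x_{t+1}=(\hat A_{t+1}+\hat B_{t+1}K_t)x_t+\xi_t/\sqrt{1+p_t}.
\]
The matrix converges to the stable matrix $L(\theta_\infty)$. Thus $|z_t|=O(1+\sum_{s<t}\rho^{t-s}|\xi_s|)$ for some $\rho<1$, which yields $|z_t|^2=O(\log t)$ and $\sum_{s\le t}|z_s|^2=O(t)$. The martingale strong law gives $\sum_{s<t}z_sw_s^\top=o(t)$, so $X_t\succeq\sum_{s<t-1}w_sw_s^\top-o(t)I$. This proves (ii). Together with $K_t\to K(\theta_\infty)$, it also gives $\bar K_t\to K(\theta_\infty)$.

The matrix $(\hat\theta_t-\theta_*)V_t^{1/2}$ is standard Gaussian, which proves the first claim of (iii). Since $K$ is Lipschitz on compact subsets of $\G$, \eqref{eq:D} follows. Finally, completing the square with~\eqref{eq:ric},
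\[
\Reg_T=\D_T-|x_{T+1}|_{P_*}^2+\sum_{t\le T}\big(2w_t^\top P_*\theta_*z_t+|w_t|_{P_*}^2-\tr P_*\big).
\]
Given $\theta_*$, the summands are martingale differences with conditional variances $O(\log t)$. Their sum is $O(\sqrt T\log^2T)$ by martingale convergence and Kronecker's lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:escape}}\label{app:escape}

\begin{proof}
Write $\ell=\ell_T$. Interpolate by $dM=dW\,b^\top$ and $dq=|b|^2du$, and continue after time $r+\tau$ with a fixed unit vector $b$. Then $|M|^2-nq$ is a local martingale. By It\^o's formula, the drifts of $\log|M|^2$ and $|M|^{-1}$ away from the origin are
\[
\frac{n|b|^2}{|M|^2}-\frac{2|Mb|^2}{|M|^4}\qquad\text{and}\qquad\frac{3|Mb|^2}{2|M|^5}-\frac{n|b|^2}{2|M|^3}.
\]
The first is nonnegative for $n\ge2$, and the second is nonpositive for $n\ge3$.

Let $\varrho_j=T^{-2}\ell^j$, let $\varsigma_j$ be the first time at which $|M|\ge\varrho_j$, and let $j_*$ be the least $j$ with $\varrho_j\ge T$. We impose the following $j_*+2$ requirements in turn.
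\begin{itemize}
\item At time $\varsigma_0$, the clock $q$ is at most $\ell\varrho_0^2$.
\item For $0\le j<j_*$: on $[\varsigma_j,\varsigma_{j+1}]$ we have $|M|>\varrho_{j-1}$, and the clock advances by at most $\ell\varrho_{j+1}^2$.
\item After $\varsigma_{j_*}$, we have $|M|\ge1$ until the clock has advanced by $1$.
\end{itemize}
By optional stopping and Markov's inequality, each bound on the clock fails with conditional probability at most $1/\ell$. The conditional probability of reaching $\varrho_{j-1}$ before $\varrho_{j+1}$ is at most $1/2$ if $n=2$, and at most $1/\ell$ if $n\ge3$. The last requirement fails with probability at most $n/(T-1)^2$ by Doob's inequality.

We have $j_*\le1+3\log T/\log\ell$. All requirements therefore hold with probability at least $3^{-j_*-2}\ge\ell^{-4}$ if $n=2$, and at least $(1-2/\ell)^{j_*+2}\ge1/2$ if $n\ge3$. In that event, $q<T^{-2}$ before $\varsigma_0$, and $q\le2\ell\varrho_{j+1}^2\le2\ell^5|M|^2$ on $[\varsigma_j,\varsigma_{j+1}]$. This gives~\eqref{eq:escape}.
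\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

\begin{proof}
Let $\Lambda=\ell^m$ for a large constant $m\ge10$. The exponents hidden in $\lesssim$ will not depend on $m$, so we may take $\Lambda^{1/8}$ to dominate all hidden factors. Note that $\Lambda=T^{o(1)}$. By~\eqref{eq:block} and Proposition~\ref{prop:stable}, it suffices to derive a contradiction, for large $T$, from
\begin{equation}\label{eq:small}
\lambda_{\min}(S_{2T})\le\sqrt T\,\Lambda^{-2n_u-2}.
\end{equation}

\medskip\noindent\textbf{Step 1: Choice of a window.}
Consider a time $r\in[T,2T]$ and one of the lengths $\tau=\lfloor T\Lambda^{-3k-1}\rfloor$, $0\le k\le n_u$. Evaluate $P,L,\Psi$ at $\hat\theta_r$. Choose measurably a $\Psi$-orthonormal basis $(g_i)$ of $\R^{n_u}$ with
\[
S_r^{-1}g_i=\eta_i\Psi g_i.
\]
Call $i$ \emph{fast} if $\eta_i^2\tau\ge1$, and \emph{slow} otherwise. Let $G$ have the fast $g_i$ as columns, and define
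\[
Y_t=(\hat K_t-\bar K_r)^\top\Psi G,\qquad b_t=[0\;\;G^\top]a_t,\qquad M_t=(\hat B_t-\hat B_r)G-(L^\top P)^{-1}Y_r.
\]
By~\eqref{eq:rls}, $M_t$ has the form required in Proposition~\ref{prop:escape}, with clock $q_t=\sum_{r\le s<t}|b_s|^2$. Say that $(r,\tau)$ \emph{escapes} if~\eqref{eq:escape} holds. By convention it also escapes if $\hat\theta_r\notin\G$ or no index is fast.

Fix $\tau$ and one of the deterministic blocks of Lemma~\ref{lem:block}. Split the first half of the block into residue classes modulo $\tau$. Each class has at least $\Lambda/(3\ell)$ elements. Along a class, each escape has probability at least $\ell^{-4}$ given the previous outcomes. Azuma's inequality and the Borel--Cantelli lemma show that, for large $T$, every block and every $\tau$ have at least $T/(5\ell^5)$ escaping times in the first half.

Now let $\J=[t_0,t_1)$ be the block selected in Lemma~\ref{lem:block}. The $n_u+1$ intervals $[\tau/\Lambda,\tau\Lambda]$ are disjoint, so one of them contains no eigenvalue of $S_{t_0}^2$. Fix this $\tau$. For $r\in\J$ we have $S_{t_0}\preceq S_r\preceq2S_{t_0}$, and therefore
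\begin{equation}\label{eq:gap}
\eta_i^2\tau\gtrsim\Lambda\ \text{ for fast }i,\qquad \eta_i^2\tau\lesssim\Lambda^{-1}\ \text{ for slow }i.
\end{equation}
By~\eqref{eq:small}, at least one index is fast.

Since $\sum_{t\in\J}p_t\le d$, for each $1\le l\le\tau$ at most $2dT/\ell^6$ times $r$ in the first half of $\J$ have $\sum_{t=r}^{r+l}p_t>\ell^6l/T$. We can thus fix an escaping $r$ such that $[r,r+\tau]\subset\J$ and
\begin{equation}\label{eq:quiet}
\sum_{t=r}^{r+l}p_t\lesssim\frac lT\qquad\text{for }l=\lceil\ell\rceil\text{ and }l=\tau.
\end{equation}
All times below lie in $[r,r+\tau]$. Put $\phi=\sqrt\tau/T$ and $\Pi=[I_n\;\;\hat K_r^\top]$.

\medskip\noindent\textbf{Step 2: Linearization in the window.}
For $t\le r+\lceil\ell\rceil$, \eqref{eq:quiet} gives $|a_t|^2\le p_t/\lambda\lesssim1/T$, and hence $|\hat K_t-\hat K_r|\lesssim T^{-1/2}$. By Lemma~\ref{lem:most}(ii), some such $t>r$ satisfies
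\[
|S_r^{-1/2}(\hat K_{t-1}-\bar K_r)|^2\lesssim|S_r^{-1/2}(u_t-\bar K_rx_t)|^2\le z_t^\top V_r^{-1}z_t\le2p_t\lesssim1/T.
\]
As $S_r\succeq\lambda I$, we may replace $\hat K_{t-1}$ by $\hat K_r$. Then~\eqref{eq:block} gives $\tr(\Pi V_r^{-1}\Pi^\top)\lesssim1/T$.

For any $f\in\R^d$ we have $(f^\top a_t)^2\le p_t\,f^\top V_r^{-1}f$. Apply this to the rows of $\Pi$ and to $f=(0,g_i)$, for which $f^\top V_r^{-1}f=\eta_i\lesssim 1$. A slow index has $\eta_i\tau/T\lesssim\Lambda^{-1/2}\phi$ by~\eqref{eq:gap}. Using~\eqref{eq:quiet} and $\phi\le T^{-1/2}$, we obtain
\begin{equation}\label{eq:clocks}
\sum_{r\le s<t}|\Pi a_s|^2\lesssim\phi^2,\qquad q_t\lesssim\Lambda^{-1},\qquad \sum_{r\le s<t}|a_s|^2\lesssim q_t+\Lambda^{-1/2}\phi.
\end{equation}
Lemma~\ref{lem:mart}(i) now gives
\begin{equation}\label{eq:moves}
|(\hat\theta_t-\hat\theta_r)\Pi^\top|\lesssim\phi,\qquad|\hat\theta_t-\hat\theta_r|^2\lesssim q_t+\Lambda^{-1/2}\phi.
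\end{equation}
Expanding $K$ at $\hat\theta_r$ with Lemma~\ref{lem:der}(i), we conclude that
\begin{equation}\label{eq:lin}
|Y_t+L^\top PM_t|\lesssim\phi+q_t.
\end{equation}

\medskip\noindent\textbf{Step 3: Amplification.}
Since $V_r\preceq V_t\preceq2V_r$, we have $V_r^{-1}-V_t^{-1}\succeq\frac12V_r^{-1}(V_t-V_r)V_r^{-1}$. By~\eqref{eq:rls}, \eqref{eq:block} and~\eqref{eq:gap},
\[
q_t\ge\frac12\sum_{r\le s<t}|G^\top S_r^{-1}(u_s-\bar K_rx_s)|^2\gtrsim\frac\Lambda\tau\sum_{r\le s<t}|G^\top\Psi(u_s-\bar K_rx_s)|^2.
\]
Let $\sigma=0$ if $N_t\equiv0$, and $\sigma=T^{-1/2}$ otherwise. Lemma~\ref{lem:most}(ii) gives the following implication for $l\ge\ell$:
\begin{equation}\label{eq:feed}
|Y_s|\ge y\text{ for at least half of the }s\in[t,t+l)\quad\Longrightarrow\quad q_{t+l+1}\gtrsim\frac{\Lambda l}\tau(y^2+\sigma^2).
\end{equation}

Suppose that $q_t\ge\Lambda^{1/4}\phi^2$. For $s\ge t$, \eqref{eq:clocks} gives $T^{-2}\le q_s\le1$ and $\phi+q_s\lesssim\Lambda^{-1/8}\sqrt{q_s}$. Hence~\eqref{eq:escape} and~\eqref{eq:lin} yield $|Y_s|\gtrsim\sqrt{q_s}\ge\sqrt{q_t}$. With $l=\lfloor\tau/\ell\rfloor$, \eqref{eq:feed} then gives $q_{t+l+1}\ge2q_t$.

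If this happened at $r'=r+\lfloor\tau/2\rfloor$, the clock would double at least $\ell/3$ times before the window ends. Since $2^{\ell/3}T^{-2}>1$, that contradicts~\eqref{eq:clocks}. Therefore
\begin{equation}\label{eq:noseed}
q_{r'}<\Lambda^{1/4}\phi^2.
\end{equation}

\medskip\noindent\textbf{Step 4: The amplification must start.}
If $N_t\ge1$, then~\eqref{eq:feed} with $y=0$ gives $q_{r'}\gtrsim\Lambda/T\ge\Lambda\phi^2$. This contradicts~\eqref{eq:noseed}.

Now let $N_t\equiv0$ and $n_u\le n$. For $r<s<r'$, write $Y_{s+1}-Y_s=m_s+\rho_s$, where
\[
m_s=K'(\hat\theta_{s-1})[\xi_sa_s^\top]^\top\Psi G,\qquad|\rho_s|\lesssim|a_s|^2+|a_{s-1}|^2.
\]
Given $\F_s$, $m_s$ is centered Gaussian. Comparing $K'(\hat\theta_{s-1})$ with $K'(\hat\theta_r)$ and using Lemma~\ref{lem:der}(i),
\[
\E[|m_s|^2\mid\F_s]\lesssim|b_s|^2+|\Pi a_s|^2+|\hat\theta_{s-1}-\hat\theta_r|^2|a_s|^2.
\]
By~\eqref{eq:clocks}, \eqref{eq:moves} and~\eqref{eq:noseed}, these variances have sum $\lesssim\Lambda^{1/4}\phi^2$, and $\sum_s|\rho_s|\lesssim\Lambda^{-1/2}\phi$. Apply Lemma~\ref{lem:mart}(ii) with $h=\Lambda^{-1/4}\phi$, which is at least $1/T$:
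\begin{equation}\label{eq:occ}
\sum_{r<s<r'}\mathbf 1\{|Y_s|\le h\}\min\{|Y_{s+1}-Y_s|,h\}^2\lesssim h\Lambda^{1/8}\phi=\Lambda^{-1/8}\frac\tau{T^2}.
\end{equation}

On the other hand, $u_s=K(\hat\theta_{s-1})x_s$. Thus $\sqrt{1+p_s}\,m_s$ is an $\F_{s-1}$-measurable bilinear function of $(\xi_s,x_s)$, and its norm is $\gtrsim1/T$ by Lemma~\ref{lem:der}(ii). Given $\F_{s-1}$, the state $x_s$ is Gaussian with covariance at least $I$. Applying Lemma~\ref{lem:most}(i) first in $x_s$ and then in $\xi_s$, we get $|m_s|\gtrsim1/T$ for most $s$. By Markov's inequality, $|\rho_s|\lesssim\phi/\tau=1/(T\sqrt\tau)$ for most $s$. So $|Y_{s+1}-Y_s|\gtrsim1/T$ for most $s$.

In view of~\eqref{eq:occ}, most $s$ must have $|Y_s|>h$. Then~\eqref{eq:feed} gives $q_{r'}\gtrsim\Lambda h^2=\Lambda^{1/2}\phi^2$, which again contradicts~\eqref{eq:noseed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

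\begin{proof}
Evaluating the quadratic form $V_T$ at $(-K_*,1)$ gives
\begin{equation}\label{eq:pyth}
S_T+X_T(K_*-\bar K_T)^2=\lambda(1+K_*^2)+\D_{T-1}/\Psi_*.
\end{equation}
By~\eqref{eq:block}, $\tr V_t^{-1}=O(1/S_t)$. If $\mu>1/2$, then~\eqref{eq:D} would give $\D_T=o(\sqrt T)$, contrary to~\eqref{eq:pyth}. Hence $\mu\le1/2$.

Let $e_t=u_t-\bar K_tx_t$, and let $b_t$ be the second coordinate of $a_t$. By~\eqref{eq:rls} and~\eqref{eq:block},
\begin{equation}\label{eq:b}
b_t=\frac{e_t}{S_t\sqrt{1+p_t}},\qquad b_t^2=\frac1{S_t}-\frac1{S_{t+1}},\qquad|a_t-b_t(-\bar K_t,1)|\lesssim\frac1t.
\end{equation}
Put $\kappa_t=K'(\hat\theta_t)[(-\bar K_t,1)]$. By Lemma~\ref{lem:der}(i), $\kappa_t$ tends to the value of $-PL/\Psi$ at $\theta_\infty$, which is nonzero.

The process $Z_t=X_t(\hat K_t-\bar K_t)$ is nearly a martingale. Indeed, after the last reset,
\begin{equation}\label{eq:Z}
Z_{t+1}-Z_t=X_{t+1}(\hat K_{t+1}-\hat K_t)+(\hat K_t-K_t)x_t^2=v_t\xi_t+\rho_t.
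\end{equation}
Here $v_t=X_{t+1}K'(\hat\theta_t)[a_t^\top]$ is $\F_t$-measurable, and
\begin{equation}\label{eq:v}
|v_t-X_{t+1}\kappa_tb_t|\lesssim1,\qquad|\rho_t|\lesssim t|a_t|^2+|a_{t-1}|+|E_{t-1}|.
\end{equation}

\medskip\noindent\textbf{Step 1: Upper bound on $\mu$.}
Suppose that $\mu>0$, and fix $\nu\in(0,\mu)$. Let $\beta=(1+\alpha)/2$ if $N_t=\lceil t^\alpha\rceil$, and let $\beta\in(0,1)$ be any rational number if $N_t\equiv0$. In both cases $t|E_t|\lesssim t^\beta$. Put $f_t=(Z_t^2+t^{2\beta})^{1/2}$.

Since $|\bar K_t-\bar K_{t-1}|\lesssim1/t$, we have $t|e_t|\lesssim f_{t-1}$. By~\eqref{eq:b} and~\eqref{eq:Z},
\begin{equation}\label{eq:incr}
|v_t|+|Z_{t+1}-Z_t|\lesssim t^{-\nu}f_{t-1}+1.
\end{equation}
The right side is smaller than $f_{t-1}$ by a power of $t$. So once $f_{t-1}\le2f_t$ holds at a large time, it holds at all later times. It does hold at arbitrarily large times, because $f_t\ge1$. We may thus replace $f_{t-1}$ by $f_t$ in~\eqref{eq:incr}.

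The second derivative of $(Z^2+t^{2\beta})^{1/2}$ in $Z$ is $t^{2\beta}(Z^2+t^{2\beta})^{-3/2}$. Taylor's formula and~\eqref{eq:incr} give
\[
f_{t+1}-f_t-\frac{Z_t}{f_t}v_t\xi_t\lesssim t^{\beta-1}+|\rho_t|+t^{\beta-2\nu}+t^{-\beta}.
\]
We have $\sum_{s\ge t}|a_s|^2\le\tr V_t^{-1}\lesssim t^{-\nu}$. Summing~\eqref{eq:v} over dyadic intervals yields $\sum_{t\le T}|\rho_t|\lesssim T^{1-\nu}+T^\beta$. Consequently, for $t\le T$,
\[
\sum_{s<t}\frac{Z_s}{f_s}v_s\xi_s\ \ge\ f_t-\ell^CT^\omega,\qquad\omega=\max\{\beta,\,1-\beta,\,1-\nu,\,1+\beta-2\nu\}.
\]

Interpolate the left side as a stochastic integral against $W$. By~\eqref{eq:incr}, for large $t$ it moves by less than $f_t$ during $[t,t+1]$. It therefore stays above $-\ell^CT^\omega$ up to time $T$. By the Dambis--Dubins--Schwarz theorem~\cite{revuz}, it is a Brownian motion run with the clock $\sum_s(Z_s/f_s)^2v_s^2$. Almost surely, for all large $q$, the minimum of a Brownian motion on $[0,q]$ is below $-\sqrt q/\log^2q$. This is the easy half of Hirsch's law~\cite{hirsch}, and it follows from the reflection principle and the Borel--Cantelli lemma along $q=2^k$. Hence
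\[
\sum_{t<T}\frac{Z_t^2}{f_t^2}v_t^2\lesssim T^{2\omega}.
\]
By~\eqref{eq:incr}, we also have
\[
\sum_{t<T}\frac{t^{2\beta}}{f_t^2}v_t^2\lesssim\sum_{t<T}\big(t^{2\beta-2\nu}+1\big)\lesssim T^{2\omega}.
\]
Adding the two bounds gives $\sum_{t<T}v_t^2\lesssim T^{2\omega}$. Since $t^2b_t^2\lesssim v_t^2+1$ by~\eqref{eq:v}, it follows from~\eqref{eq:b} that
\[
\frac1{S_T}-\frac1{S_{2T}}\lesssim T^{2\omega-2}.
\]
If $\omega<1$, we sum over $T,2T,4T,\dots$ and use $S_t\to\infty$ to get $\mu\ge2-2\omega$. If $\omega\ge1$, this inequality is trivial. Letting $\nu\uparrow\mu$, we arrive at
\begin{equation}\label{eq:boot}
\mu\ge\min\{2-2\beta,\ 2\beta,\ 2\mu,\ 4\mu-2\beta\}.
\end{equation}

Recall that $0<\mu\le1/2$. If $N_t\equiv0$, a rational $\beta\in(\mu/2,\mu)$ makes all four entries exceed $\mu$. This contradiction shows that $\mu=0$. If $N_t=\lceil t^\alpha\rceil$, the first three entries exceed $\mu$. Then $\mu\ge4\mu-1-\alpha$, that is, $\mu\le(1+\alpha)/3$.

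\medskip\noindent\textbf{Step 2: Lower bound on $\mu$.}
Let $N_t=\lceil t^\alpha\rceil$ and $H=T^{(1+\alpha)/2}$. Take the block $\J=[t_0,t_1)$ of Lemma~\ref{lem:block} and put $S=S_{t_0}$, so that $S\le S_t\le2S$ on $\J$. It suffices to prove $S\gtrsim H^{2/3}$. We may therefore assume $S\le H^{2/3}$. Since $\alpha<1/2$, this implies
\[
S\le T^{1-\alpha},\qquad H/S\ge T^{1/6},\qquad\sqrt T\le H\le T/\sqrt S.
\]

The vector $y=(-\bar K_t,1)$ has $y^\top V_ty=S_t$. By the Cauchy--Schwarz inequality and~\eqref{eq:cov}, the conditional variance of $K'(\hat\theta_t)[E_t]$ is at least
\[
\frac{\kappa_t^2}{y^\top C_t^{-1}y}\gtrsim\frac1{S+T^{1-\alpha}}\gtrsim\frac{H^2}{T^2}.
\]
Lemma~\ref{lem:most}(ii) thus gives $T|e_t|\gtrsim T|\hat K_{t-1}-\bar K_t|+H$ for most $t\in\J$.

Since $\sum_t|a_t|^2\le2/\lambda$, most $t\in\J$ also have $|a_t|+|a_{t-1}|\lesssim T^{-1/2}$. At such times, $T|\hat K_t-\hat K_{t-1}|\lesssim H$ and $|\rho_t|\lesssim1$. Finally, $|\xi_t|\gtrsim1$ for most $t$ by Lemma~\ref{lem:most}(i). Combining these facts with~\eqref{eq:b}--\eqref{eq:v} and $H/S\ge T^{1/6}$, we obtain
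\begin{equation}\label{eq:fast}
|Z_{t+1}-Z_t|\gtrsim\frac{|Z_t|+H}S\qquad\text{for most }t\in\J.
\end{equation}

On the other hand, \eqref{eq:b} and~\eqref{eq:v} give
\[
\sum_{t\in\J}v_t^2\lesssim\frac{T^2}S,\qquad\sum_{t\in\J}|\rho_t|\lesssim\frac TS+H\lesssim\frac T{\sqrt S}.
\]
Apply Lemma~\ref{lem:mart}(ii) with $h=2^kH$, $k\ge0$. Only $O(\log T)$ values of $k$ are needed, because $|Z_t|=O(T)$. The number of times that satisfy~\eqref{eq:fast} and $h/2<|Z_t|+H\le h$ is
\[
\lesssim\frac{S^2}{h^2}\cdot\frac{hT}{\sqrt S}=\frac{S^{3/2}T}h.
\]
Summing over $k$ gives $T\lesssim S^{3/2}T/H$. Thus $S_{2T}\ge S\gtrsim T^{(1+\alpha)/3}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wide}}\label{app:wide}

\begin{proof}
Choose a unit vector $g$ with $B_0g=0$, and consider a path without resets. We claim that $g^\top u_t=0$ and $\hat B_tg=0$ for all $t$. This is true for $t=1$. If it is true up to time $t$, then $(0,g)$ is an eigenvector of $V_t$ orthogonal to $z_t$. It is then orthogonal to $a_t$, and~\eqref{eq:rls} gives $\hat B_{t+1}g=0$. Since $R=I$, \eqref{eq:ric} gives $K=-B^\top PL$. Hence $g^\top\hat K_t=0$ and $g^\top u_{t+1}=0$, which proves the claim.

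Almost surely $B_*g\ne0$ and $L(\theta_*)$ is invertible, so $g^\top K_*\ne0$. Since $\Psi_*\succeq I$, Proposition~\ref{prop:stable}(ii) gives
\[
\D_T\ge\sum_{t\le T}(g^\top K_*x_t)^2\ge|g^\top K_*|^2(T/2-\lambda)
\]
for large $T$. The result follows from Proposition~\ref{prop:stable}(iii) and Remark~\ref{rem:noreset}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By Theorem~\ref{thm:scalar}, the asserted exponent is $1-\mu>1/2$. The upper bound follows from Proposition~\ref{prop:stable}(iii) and $\tr V_t^{-1}=O(1/S_t)$.

For the lower bound, we show that an accurate average gain would give an impossibly accurate estimate of $B_*$. Solving~\eqref{eq:ric} for $B$ gives
\[
B_*=\psi(K_*,A_*+B_*K_*),\qquad\psi(k,l)=-\frac{Rk(1-l^2)}{(Q+Rk^2)\,l}.
\]
The function $\psi$ is smooth near this point, because $A_*+B_*K_*\ne0$. Set $\psi(k,0)=0$, and define the $\F_T$-measurable estimate $\check B_T=\psi(\bar K_T,\hat A_T+\hat B_T\bar K_T)$.

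The posterior of $B_*$ is Gaussian with variance $1/S_T$. Therefore
\[
\Pr\big(|B_*-\check B_T|\le S_T^{-1/2}\log^{-2}T\big)\le\log^{-2}T,
\]
and the Borel--Cantelli lemma gives $|B_*-\check B_T|\gtrsim S_T^{-1/2}$ along $T=2^k$.

By~\eqref{eq:block} and Proposition~\ref{prop:stable}, $|(\hat A_T-A_*)+(\hat B_T-B_*)\bar K_T|\lesssim T^{-1/2}$. So either $|K_*-\bar K_T|$ exceeds a positive constant that depends on $\theta_*$, or
\[
|B_*-\check B_T|\lesssim|K_*-\bar K_T|+T^{-1/2}.
\]
Fix $0<\epsilon<1/2-\mu$. Since $S_t$ is nondecreasing, $S_T\le T^{\mu+\epsilon}$ for infinitely many $T=2^k$. For these $T$, both alternatives give $|K_*-\bar K_T|\gtrsim S_T^{-1/2}$. By~\eqref{eq:pyth},
\[
\D_T\gtrsim T/S_T\ge T^{1-\mu-\epsilon}.
\]
This exponent exceeds $1/2$, so Proposition~\ref{prop:stable}(iii) transfers the bound to $\Reg_T$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

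\section{Lemmas}

Lemmas~\ref{lem:mart} and~\ref{lem:most} concern a family of sequences, specified in advance for each $T$, whose size is at most polynomial in $T$. In our applications the family is indexed by $r$, $\tau$ and $h$. The conclusions hold almost surely for all large $T$, simultaneously over the family and over the intervals $\mathcal I\subset[T,2T]$. They may therefore be applied to a window chosen after seeing the path. In each proof, the failure probability for one sequence and one interval is smaller than every power of $1/T$, so a union bound and the Borel--Cantelli lemma give this uniformity.

\subsection{Martingale and occupation bounds}

Part (ii) is a discrete form of Tanaka's formula~\cite{revuz}.

\begin{lem}\label{lem:mart}
Let $m_t$ be an $\F_{t+1}$-measurable vector of fixed dimension that is centered Gaussian given $\F_t$. Put $v_{\mathcal I}=\sum_{t\in\mathcal I}\E[|m_t|^2\mid\F_t]$. The following hold whenever $v_{\mathcal I}\le T^{10}$.
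\begin{enumerate}
\item[(i)] We have $|\sum_{t\in\mathcal I}m_t|\lesssim\sqrt{v_{\mathcal I}}+T^{-5}$.
\item[(ii)] Let $y_t$ be adapted, write $y_{t+1}-y_t=m_t+\rho_t$, and let $h>0$ be deterministic. Then
\[
\sum_{t\in\mathcal I}\mathbf 1\{|y_t|\le h\}\min\{|y_{t+1}-y_t|,h\}^2\lesssim h\Big(\sqrt{v_{\mathcal I}}+\sum_{t\in\mathcal I}|\rho_t|+T^{-5}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Fix $v>0$ and a coordinate. By the exponential martingale inequality, the probability that $v_{\mathcal I}\le v$ while this coordinate of the sum exceeds $\sqrt v\log T$ in absolute value is at most $2\exp(-\frac12\log^2T)$. Letting $v$ run over a dyadic grid from $T^{-10}$ to $2T^{10}$ proves (i).

For (ii), let $F(y)=(|y|^2+h^2)^{1/2}$. This function is convex and $1$-Lipschitz, and its Hessian is at least $5^{-3/2}h^{-1}I$ on $\{|y|\le2h\}$. Hence, for an absolute constant $c>0$,
\[
F(y+\Delta)-F(y)-\nabla F(y)^\top\Delta\ge\frac ch\,\mathbf 1\{|y|\le h\}\min\{|\Delta|,h\}^2.
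\]
Take $y=y_t$ and $\Delta=y_{t+1}-y_t$, and sum over $\mathcal I$. The left side has sum at most
\[
\Big|\sum_{t\in\mathcal I}m_t\Big|+\Big|\sum_{t\in\mathcal I}\nabla F(y_t)^\top m_t\Big|+2\sum_{t\in\mathcal I}|\rho_t|.
\]
Part (i) applies to both martingales.
\end{proof}

\subsection{Small-ball bounds}

\begin{lem}\label{lem:most}
The following inequalities hold for most $t$ in every interval $\mathcal I$ of at least $\ell$ times.
\begin{enumerate}
\item[(i)] Let $\Gamma_t$ be a vector of fixed dimension, adapted to a filtration $(\mathcal H_t)$ and Gaussian given $\mathcal H_{t-1}$, with any mean. Then $|\Gamma_t|\ge\ell^{-1}\E[|\Gamma_t|^2\mid\mathcal H_{t-1}]^{1/2}$.
\item[(ii)] Let the matrices $F_t$ and $k_t$ be functions of $z_1,\dots,z_{t-1}$. Let $\sigma_t^2$ be the conditional second moment of $F_tK'(\hat\theta_{t-1})[E_{t-1}]$ given these variables. Then
\[
|F_t(u_t-k_tx_t)|\gtrsim|F_t(\hat K_{t-1}-k_t)|+\sigma_t.
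\]
If $N_{t-1}\ge1$, then $\sigma_t\gtrsim|F_t|T^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
A real Gaussian variable $g$ with any mean satisfies $\Pr(|g|<\epsilon(\E g^2)^{1/2})\le C\epsilon$ for an absolute constant $C$. Apply this to the coordinate of $\Gamma_t$ with the largest conditional second moment. The inequality in (i) then fails with conditional probability $O(1/\ell)$. By Azuma's inequality, it fails for more than a fraction $\ell^{-1/8}$ of $\mathcal I$ with probability at most $\exp(-c\ell^{3/4})$. This proves (i), since $\ell\ge\log^2T$.

The lower bound on $\sigma_t$ follows from~\eqref{eq:cov}, the bound $\gamma_{t-1}\gtrsim1/T$, and the surjectivity in Lemma~\ref{lem:der}(i). Next, apply (i) to the conditionally Gaussian matrix
\[
\Gamma_t=F_t\big(\hat K_{t-1}-k_t+K'(\hat\theta_{t-1})[E_{t-1}]\big).
\]
If $N_t\equiv0$, then $\Gamma_t=F_t(K_t-k_t)$. Otherwise the two differ by $\lesssim|F_t||E_{t-1}|^2\lesssim|F_t|T^{\alpha-1}$, which is smaller than $\sigma_t$ by a power of $T$. In both cases, for most $t$,
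\[
|F_t(K_t-k_t)|\gtrsim|F_t(\hat K_{t-1}-k_t)|+\sigma_t.
\]
The matrix on the left is $\F_{t-1}$-measurable, and given $\F_{t-1}$ the state $x_t$ is Gaussian with covariance at least $I$. A second application of (i), to $F_t(K_t-k_t)x_t$, proves (ii), because $u_t=K_tx_t$ after the last reset.
\end{proof}

\subsection{A block with little information gain}

\begin{lem}\label{lem:block}
Divide $[T,2T)$ into $\lfloor\ell\rfloor$ consecutive blocks whose lengths differ by at most one. Almost surely, for large $T$, one of these blocks $\J=[t_0,t_1)$ satisfies
\[
V_{t_1}\preceq2V_{t_0},\qquad\sum_{t\in\J}p_t\le d.
\]
\end{lem}

\begin{proof}
By Proposition~\ref{prop:stable}(ii), $\log\det V_{2T}-\log\det V_T=O(\log T)=o(\ell)$. So on some block the determinant at most doubles. The eigenvalues of $V_{t_0}^{-1}V_{t_1}$ are then at least $1$ and have product at most $2$, which proves the first claim. The second follows from $\sum_{t\in\J}p_t\le\tr\big(V_{t_0}^{-1}(V_{t_1}-V_{t_0})\big)$.
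\end{proof}

\end{document}
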